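\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\price}{\mathcal{P}}

\title{The Least Compromise: The Cube Root Is the Optimal\\ Denominator for Coordinate-wise Adaptive Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MADGRAD uses a cube root where AdaGrad and Adam use a square root. We show that this choice solves a minimax problem. On stochastic convex problems in $D$ dimensions, MADGRAD with a tuned learning rate is within a factor $6D^{1/6}$ of the optimal rate for every $\ell_p$ geometry with $p\ge2$, including the rates of both SGD and AdaGrad. No method that rescales each coordinate using its own gradient magnitudes can improve this exponent, and any fixed rule that attains it must behave like a cube root. The square root loses a factor of order $D^{1/4}$.
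\end{abstract}

\section{Introduction}

Many optimizers for deep learning follow one recipe. Each coordinate records how large its gradients have been, its updates are rescaled using that record, and a shared learning rate is found by search. SGD, AdaGrad \citep{duchi} and Adam \citep{adam} all have this form. Their guarantees do not dominate one another. SGD has the optimal rate when the distance to the solution is measured in the $\ell_2$ norm, and AdaGrad has it when the distance is measured in the $\ell_\infty$ norm.

\citet{madgrad} proposed MADGRAD as a single method for both the problems that favor SGD and those that favor adaptivity, under the title \emph{Adaptivity without Compromise}. Its most unusual feature is a cube root in the denominator. The cube root was introduced to cancel the growth of a weight sequence over time. Its authors also note that it solves AdaGrad's surrogate problem if an $\ell_1$ constraint is changed to an $\ell_2$ constraint. Neither argument singles it out, since other weights or other constraints lead to other roots.

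We ask how much compromise this recipe forces, and which denominator makes it smallest. In the worst case, every method of this form loses a factor of order $D^{1/6}$ to the better of SGD and AdaGrad, regardless of its momentum, schedule or averaging. MADGRAD loses no more than this against the guarantees of both, and up to constants the cube root is the only scaling with that property. The argument concerns how step sizes vary across coordinates, so it is independent of the reason the cube root was first chosen.

We also find the exact order of the loss when either half of the recipe is dropped. Along the way, we show that MADGRAD converges without the extra denominator term used in its original analysis.

\section{Problem Setup}\label{sec:setup}

A \emph{problem} consists of an objective $f(x)=\E_\xi f(x,\xi)$ on $\mathbb{R}^D$ with each $f(\cdot,\xi)$ convex, a minimizer $x_*$, an initial point $x_0\neq x_*$, and a vector $G$ of positive bounds on the stochastic subgradients:
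\[
|\nabla_d f(x,\xi)|\le G_d\quad\text{for all }x,\xi,d.
\]
We write $u=x_*-x_0$ and $g_k=\nabla f(x_k,\xi_k)$, with independent samples $\xi_k$. Products $\circ$, quotients and powers of vectors are element-wise, and $p'=p/(p-1)$. Our benchmark for $T$ steps is
\begin{equation}\label{eq:bench}
B=\frac{1}{\sqrt T}\min_{2\le p\le\infty}\|u\|_p\|G\|_{p'} .
\end{equation}
The case $p=2$ is the usual rate of SGD, and $p=\infty$ is that of AdaGrad. Each term is within a factor 9 of the minimax error, over all algorithms, on the $\ell_p$ ball of radius $\|u\|_p$ \citep[Theorem 1]{levy}.

A \emph{method} with learning rate $\eta>0$ visits the points $x_k=x_0+\eta y_k$ and returns $x_T$. Here $y_0=0$, and $y_k$ is a function of $G$ and $g_0,\dots,g_{k-1}$. This function may depend on $D$ and $T$, but not on $\eta$. The two halves of the recipe are as follows.
\begin{itemize}
\item A method is \emph{coordinate-wise} if $y_{k,d}$ is a function of $G_d$ and $g_{0,d},\dots,g_{k-1,d}$ only. Different coordinates may use different functions.
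\item It is a \emph{scaling} method if $y_T=\sum_{k<T}w_k\circ g_k$, where the vectors $w_k$ are arbitrary functions of $G$ and of the absolute values of the entries of $g_0,\dots,g_{T-1}$.
\end{itemize}
SGD, AdaGrad, RMSProp, Adam, AMSGrad, sign-SGD and MADGRAD have both properties, for any fixed $\epsilon$, schedule, momentum parameters and iterate averaging. We do not include weight decay.

The \emph{price} of a method is
\[
\price=\sup_{\text{problems}}\ \inf_{\eta>0}\ \frac{\E[f(x_T)-f(x_*)]}{B}.
\]
The learning rate is tuned separately for each problem. A lower bound on $\price$ must therefore exhibit one problem on which every learning rate fails. Staying at $x_0$ has price at most $\sqrt T$, because $f(x_0)-f(x_*)\le\sum_d|u_d|G_d\le\sqrt T B$.

\section{Related Work}

The closest work is that of \citet{levy}. They show that when the geometry is known and quadratically convex, as $\ell_p$ balls with $p\ge2$ are, some fixed diagonal preconditioner is minimax optimal. They also show that non-adaptive methods can lose a factor $\sqrt D$ on boxes, where AdaGrad is optimal. An earlier separation of this type is due to \citet{streeter}. These results match a method to a given geometry. We instead ask one rule to serve all the geometries in \eqref{eq:bench}, and our lower bounds apply to adaptive methods as well.

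Other exponents have been studied before. \citet{gupta} derive a range of them from different potentials, and \citet{padam} tune the exponent to interpolate between SGD and AMSGrad. We know of no earlier result showing that one intermediate exponent is optimal across geometries.

Parameter-free methods can adapt to many norms at once, up to logarithmic factors \citep{foster,cutkosky}. They are not scaling methods, and our results show that they could not be both scaling and coordinate-wise. We take the word ``price'' from \citet{carmon}, who study an unknown distance and Lipschitz constant when no tuning is allowed. The testing step in our $\sqrt{\log D}$ lower bound follows the idea of their Theorem 1. The matching upper bound is a standard betting construction \citep{kivinen,coin}.

Our convergence proof uses the support function of \citet{nesterov} and the momentum argument of \citet{madgrad}. For the unweighted square root, \citet{scalefree} showed that dual averaging needs no gradient bound in its denominator. Lemma~\ref{lem:regret} is a counterpart for weighted sums and general roots.

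\section{Design}\label{sec:design}

This section gives the informal calculation behind the results. Suppose a method divides coordinate $d$ by the power $q\in[0,1/2]$ of its squared gradients, so its step size is proportional to $G_d^{-2q}$. Small steps make it slow to cover the distance $u_d$, and large steps let in noise. Tuning $\eta$ balances these effects and leaves an error of about
\begin{equation}\label{eq:Eq}
\mathcal{E}_q=\frac1{\sqrt T}\Big(\sum_d u_d^2G_d^{2q}\Big)^{1/2}\Big(\sum_d G_d^{2-2q}\Big)^{1/2}.
\end{equation}

\subsection{Too much adaptivity}
Take $G=(1,D^{-1/2},\dots,D^{-1/2})$ and $u=(1,0,\dots,0)$. Only the first coordinate has to move, and SGD has error $O(1/\sqrt T)$. An adaptive method amplifies the noise in all the other coordinates, and $\mathcal{E}_q$ is of order $D^{q/2}/\sqrt T$.

\subsection{Too little adaptivity}
Take $G=(1,D^{-1},\dots,D^{-1})$ and $u=(0,1,\dots,1)$. Now the coordinates with small gradients have to move, and AdaGrad has error $O(1/\sqrt T)$. For $q<1/2$, a learning rate that moves them is too large for the first coordinate, and $\mathcal{E}_q$ is of order $D^{1/2-q}/\sqrt T$.

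\subsection{The cube root}
The two losses are equal when $q=1/3$, where both are $D^{1/6}$.

One might hope to do better with a denominator that is not a power. It would have to act like SGD across a gap of $\sqrt D$ in gradient size, and like AdaGrad across a gap of $D$. But a gap of $D$ consists of two gaps of $\sqrt D$. Our lower bound turns this observation into a proof.

\section{Convergence Theory}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require learning rate $\eta$, exponent $q\in[0,1/2]$, initial point $x_0$
\State $s_0=0$, $\nu_0=0$, and $c_k=\frac{3/2}{k+3/2}$ for all $k$
\For{$k=0,\dots,T-1$}
\State $g_k=\nabla f(x_k,\xi_k)$
\State $s_{k+1}=s_k+\sqrt{k+1}\,g_k$
\State $\nu_{k+1}=\nu_k+\sqrt{k+1}\,g_k\circ g_k$
\State $z_{k+1}=x_0-\eta\,s_{k+1}/\nu_{k+1}^{q}$ \Comment{the quotient is $0$ where $\nu_{k+1}=0$}
\State $x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}$
\EndFor
\State \Return $x_T$
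\end{algorithmic}
\caption{MADGRAD with a general exponent}\label{alg}
\end{algorithm}

With $q=1/3$, Algorithm~\ref{alg} is MADGRAD with $\epsilon=0$, constant step size $\gamma=\eta^{3/2}$, and the momentum sequence its authors give for convex problems. It does not use $G$. The original analysis adds a multiple of the squared gradient bound to $\nu$. We first show that this is unnecessary. All proofs are in the appendix.

\begin{thm}\label{thm:rate}
Let $\sigma_d>0$ satisfy $\E[\nabla_df(x,\xi)^2]\le\sigma_d^2$ for all $x$. For a suitable $\eta$, Algorithm~\ref{alg} satisfies
\[
\E[f(x_T)-f(x_*)]\le\frac{3}{\sqrt T}\Big(\sum_du_d^2\sigma_d^{2q}\Big)^{1/2}\Big(\sum_d\big(\sigma_d^{2-2q}+3T^{q-1/2}G_d^{2-2q}\big)\Big)^{1/2}.
\]
In particular, taking $\sigma=G$, the error is at most $6\mathcal{E}_q$.
\end{thm}

For the cube root, the term involving $G$ carries a factor $T^{-1/6}$. The leading term therefore depends only on second moments, which matters when gradients are sparse.

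\subsection{Adaptivity}

The following is our main result.

\begin{thm}\label{thm:main}
Let $D\ge4$ and $T\ge1$. MADGRAD has price
\[
\price\le6\min\{D^{1/6},\sqrt T\},
\]
and every coordinate-wise scaling method has price
\[
\price\ge\frac1{256}\min\{D^{1/6},\sqrt T\}.
\]
The lower bound holds even if only $p=2$ and $p=\infty$ are allowed in \eqref{eq:bench}.
\end{thm}

So competing with just SGD and AdaGrad already forces the full loss. In the other direction, enlarging the benchmark costs MADGRAD nothing. Let $K=\{v:v\circ v\in Q\}$, where $Q\subset[0,\infty)^D$ is any compact convex set that is invariant under permutations of the coordinates. We show that if $u\in K$, then tuned MADGRAD satisfies
\begin{equation}\label{eq:K}
\E[f(x_T)-f(x_*)]\le6D^{1/6}\,\frac{\max_{v\in K}\langle v,G\rangle}{\sqrt T}.
\end{equation}
The last factor is the minimax rate that \citet{levy} obtain for quadratically convex sets.

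\subsection{Comparison to Adam and other denominators}

Say that a coordinate-wise scaling method has \emph{exponent} $q$ if multiplying $G$ and all gradients by $t>0$ multiplies each $y_k$ by $t^{1-2q}$. SGD has exponent $0$. With $\epsilon=0$, AdaGrad, RMSProp, Adam and AMSGrad have exponent $1/2$.

A general rule need not have an exponent. However, if all gradients of a coordinate equal $\pm\sigma$, where $\sigma$ is its bound, then its output is $\sum_kw_k(\sigma)g_k$ for fixed numbers $w_k(\sigma)$. We call $\omega(\sigma)=\|w(\sigma)\|_2$ the \emph{effective step size} of the rule.

\begin{thm}\label{thm:unique}
(a) Let $D\ge4$, $q\in[0,1/2]$ and $\alpha=\max\{q,1-2q\}$. Every method with exponent $q$ has price at least $\frac1{256}\min\{D^{\alpha/2},\sqrt T\}$. Algorithm~\ref{alg} has price at most $6\min\{D^{\alpha/2},\sqrt T\}$.

(b) Fix $T$ and $C\ge1$. Suppose that one scaling rule, applied separately to every coordinate, has price at most $CD^{1/6}$ in each dimension $D\ge4$. Put $C'=5(257C)^2$. Then for all $\sigma>0$ and all integers $4\le t\le(T/C')^{3/2}$,
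\[
\frac{1}{C'}\,t^{-2/3}\le\frac{\omega(t\sigma)}{\omega(\sigma)}\le C'\,t^{-2/3}.
\]
\end{thm}

Part (b) says that an optimal rule divides by the cube root of $\sigma^2$, up to constants. Part (a) can be read in terms of iterations, by squaring the price. To match the benchmark in the worst case, SGD needs a factor of order $D$ more steps, Adam at least $D^{1/2}$, and MADGRAD $D^{1/3}$.

\subsection{Trying several optimizers}

A common practice is to tune a few optimizers and keep the best. Define the price of a list of methods by taking the infimum over both the method and the learning rate. No list of fixed length removes the polynomial loss.

\begin{thm}\label{thm:list}
Let $D\ge64$. Any list of $m$ coordinate-wise scaling methods, each of which uses the same rule on all coordinates, has price at least $\frac1{320}\min\{D^{1/(8m)},\sqrt T\}$. There is a list of $m$ exponents for which Algorithm~\ref{alg} has price at most $6D^{1/(2m)}$.
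\end{thm}

For large $T$, a bounded price thus takes $\Theta(\log D)$ such optimizers.

\subsection{Beyond coordinate-wise scaling}

The polynomial loss needs both halves of the recipe. Dropping either one reduces it to a power of $\log D$.

\begin{thm}\label{thm:beyond}
Let $D\ge2^{13}$ and $T\ge1$. Up to absolute constant factors, the least price is
\begin{itemize}
\item[(a)] $\min\{(\log D)^{1/2},\sqrt T\}$ among all coordinate-wise methods, and
\item[(b)] $\min\{(\log D)^{1/4},\sqrt T\}$ among all scaling methods.
\end{itemize}
\end{thm}

The lower bound in (a) covers nonlinear updates, such as taking the sign of a momentum buffer. The one in (b) covers methods that pool magnitudes across coordinates, such as SGD with norm clipping. Unlike MADGRAD, the two methods we give for the upper bounds use the vector $G$.

\section{Discussion}

\subsection{Hyper-parameter settings}
The price allows one tuned parameter, and a second one can remove it. If $q$ is tuned along with $\eta$, then Algorithm~\ref{alg} has price at most $6$, by \eqref{eq:holder} below. Tuning Adam's $\epsilon$, which lets it imitate SGD \citep{choi}, also falls outside Theorem~\ref{thm:main}. Our results identify the cube root as the best choice when the denominator must be fixed in advance.

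\subsection{Scope of the results}
These are worst-case results for convex problems with bounded gradients. The upper bound compares MADGRAD with the guarantees in \eqref{eq:bench}, and on a particular problem another method may do much better than its guarantee. We have not optimized the constants, so the theorems determine exponents and do not give numerical predictions at practical values of $D$. We have not tested whether this trade-off accounts for MADGRAD's performance on neural networks.

\section{Conclusion}
Coordinate-wise scaling cannot provide adaptivity without compromise. The least possible loss has order $D^{1/6}$, MADGRAD attains it, and any fixed rule that attains it has the step sizes of a cube root.

\appendix

\section{Upper bounds}

\subsection{Lemmas}

Let $n=T+1$ and $\ell_k=\sqrt{k+1}$, so that $\ell_k\le\sqrt n$ for $k\le T$ and $\sum_{k\le T}\ell_k\le n^{3/2}$. We set $z_0=x_0$. For the analysis we draw one more gradient $g_T$, which defines $s_n$ and $\nu_n$. The first lemma concerns a single coordinate, whose index we omit.

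\begin{lem}\label{lem:regret}
If $|g_k|\le G$ for all $k$, then
\[
\sum_{k=0}^T\ell_kg_k(z_k-x_*)\le\frac{u^2\nu_n^q}{2\eta}+\eta\Big(2\sqrt n\,\nu_n^{1-q}+5n^{(3-q)/2}G^{2-2q}\Big).
\]
\end{lem}

\begin{proof}
Put $h_k=\ell_kg_k$, $V_k=s_k^2/(2\nu_k^q)$ and $e_k=V_{k+1}-V_k-h_ks_k/\nu_k^q$, where quotients are $0$ when $\nu_k=0$. The left side equals
\[
\eta\sum_ke_k-\eta V_n-s_nu\le\eta\sum_ke_k+\frac{u^2\nu_n^q}{2\eta}.
\]
Steps with $g_k=0$ have $e_k=0$, so we ignore them. If $\nu_{k+1}\le2\nu_k$, then $V_{k+1}\le(s_k+h_k)^2/(2\nu_k^q)$ gives
\[
e_k\le\frac{h_k^2}{2\nu_k^q}\le\frac{h_k^2}{\nu_{k+1}^q}.
\]
Call the remaining steps \emph{doubling} steps. We have $|h_k|\le n^{1/4}\nu_{k+1}^{1/2}$, and Cauchy--Schwarz gives $|s_k|\le n^{3/4}\nu_k^{1/2}$. So for $\nu_k>0$, using $q\le1/2$,
\[
e_k=\frac{h_k^2}{2\nu_{k+1}^q}-\Big(\frac{s_k^2}2+h_ks_k\Big)\big(\nu_k^{-q}-\nu_{k+1}^{-q}\big)
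\le\frac{h_k^2}{\nu_{k+1}^q}+\frac{|h_ks_k|}{\nu_k^q}
\le\frac{h_k^2}{\nu_{k+1}^q}+n\,\nu_{k+1}^{1-q}.
\]
The final bound also holds when $\nu_k=0$.

Since $h_k^2\le\sqrt n\,(\nu_{k+1}-\nu_k)$, comparison with an integral gives
\[
\sum_k\frac{h_k^2}{\nu_{k+1}^q}\le\sqrt n\,\frac{\nu_n^{1-q}}{1-q}\le2\sqrt n\,\nu_n^{1-q}.
\]
At a doubling step, $\nu_{k+1}<2(\nu_{k+1}-\nu_k)\le2\sqrt nG^2$. These values of $\nu_{k+1}$ at least double from one doubling step to the next. With $t=2^{1-q}\in[\sqrt2,2]$, the sum of $\nu_{k+1}^{1-q}$ over doubling steps is therefore at most
\[
\frac{t^2}{t-1}\big(\sqrt nG^2\big)^{1-q}\le5n^{(1-q)/2}G^{2-2q}.\qedhere
\]
\end{proof}

The next lemma compares a fixed exponent with an arbitrary diagonal preconditioner. We describe the preconditioner by a probability vector $\pi$, which corresponds to step sizes $\pi_d/G_d^2$.

\begin{lem}\label{lem:geometry}
Let $q\in[0,1/2]$ and $\alpha=\max\{q,1-2q\}$. For every positive probability vector $\pi$ there is a rearrangement $\tilde u$ of the entries of $u$ such that
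\[
T\mathcal{E}_q^2\le D^{\alpha}\sum_d\tilde u_d^2\,\frac{G_d^2}{\pi_d}.
\]
\end{lem}

\begin{proof}
Put $b=G^2/\pi$ and $S=\sum_dG_d^{2-2q}$. Let $b_{[m]}$ be the sum of the $m$ largest entries of $b$. We claim that every set $I$ of $m$ coordinates satisfies
\begin{equation}\label{eq:major}
S\sum_{d\in I}G_d^{2q}\le D^\alpha b_{[m]}.
\end{equation}
For $q=0$ this follows from $S=\sum_d\pi_db_d\le b_{[1]}$. For $q>0$, put $r=(1-q)/q\ge1$. H\"older's inequality with weights $q,q,1-2q$ gives
\[
\sum_{d\in I}G_d^{2q}=\sum_{d\in I}\pi_d^qb_d^q\le m^{1-2q}\,b_{[m]}^q .
\]
Each entry of $b$ outside the largest $m$ is at most $b_{[m]}/m$. So H\"older's inequality with weights $1-q,q$ gives
\[
S=\sum_d\pi_d^{1-q}b_d^{1-q}\le\Big(\sum_db_d^r\Big)^q\le b_{[m]}^{1-q}\big(1+(D-m)m^{-r}\big)^q.
\]
The product of the two bounds is $b_{[m]}(m^{r-1}+D/m-1)^q$. The expression in parentheses is convex in $\log m$, so it is at most the larger of its values $D$ and $D^{r-1}$ at $m=1$ and $m=D$. Since $q(r-1)=1-2q$, this proves \eqref{eq:major}.

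Now let $a_1\ge\dots\ge a_D$ be the sorted values of $u_d^2$, and let $a_{D+1}=0$. Apply \eqref{eq:major} to the coordinates holding $a_1,\dots,a_m$, multiply by $a_m-a_{m+1}$, and sum over $m$. This gives the lemma, with $\tilde u^2$ ordered in the same way as $b$.
\end{proof}

\subsection{Convergence rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\Delta_k=\E[f(x_k)-f(x_*)]\ge0$. For $k\ge1$ we have $z_k=x_k+\frac{1-c_k}{c_k}(x_k-x_{k-1})$, so convexity gives
\[
\E\langle g_k,z_k-x_*\rangle\ge\frac{1}{c_k}\Delta_k-\frac{1-c_k}{c_k}\Delta_{k-1}.
\]
For $k=0$ this holds without the last term, as $c_0=1$. Also $\frac{1-c_k}{c_k}\ell_k\le\ell_{k-1}/c_{k-1}$, because $\sqrt{k(k+1)}\le k+1/2$. Multiplying by $\ell_k$ and summing gives
\[
\tfrac23n^{3/2}\Delta_T\le\frac{\ell_T}{c_T}\Delta_T\le\E\sum_{k=0}^T\ell_k\langle g_k,z_k-x_*\rangle .
\]
We apply Lemma~\ref{lem:regret} in each coordinate, followed by Jensen's inequality and $\E\nu_{n,d}\le n^{3/2}\sigma_d^2$:
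\[
\tfrac23n^{3/2}\Delta_T\le\frac{n^{3q/2}}{2\eta}\sum_du_d^2\sigma_d^{2q}+\eta\,n^{2-3q/2}\sum_d\big(2\sigma_d^{2-2q}+5n^{q-1/2}G_d^{2-2q}\big).
\]
Minimizing over $\eta$ and using $n\ge T$ proves the theorem.
\end{proof}

\subsection{The price of Algorithm~\ref{alg}}

For $\theta\in[1,2]$, let $\pi^\theta=G^\theta/\|G\|_\theta^\theta$. Since $2/p+(2-p')/p'=1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_du_d^2\frac{G_d^2}{\pi^{p'}_d}=\|G\|_{p'}^{p'}\sum_du_d^2G_d^{2-p'}\le\|u\|_p^2\|G\|_{p'}^2 .
\end{equation}
In particular, $\mathcal{E}_q\le B$ when $2-2q=p'$ for the minimizing $p$ in \eqref{eq:bench}.

\paragraph{Upper bounds in Theorems~\ref{thm:main} and \ref{thm:unique}(a).}
Rearranging $u$ does not change $\|u\|_p$. So Lemma~\ref{lem:geometry} with $\pi=\pi^{p'}$ and \eqref{eq:holder} give $\mathcal{E}_q\le D^{\alpha/2}B$. By Theorem~\ref{thm:rate}, $\price\le6D^{\alpha/2}$. On any given problem $y_T$ is bounded, so letting $\eta\to0$ also gives $\price\le\sqrt T$. For $q=1/3$ we have $\alpha/2=1/6$.

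\paragraph{Proof of \eqref{eq:K}.}
If $u\in K$, then $\tilde u^2\in Q$ for every rearrangement. The function $\sum_da_dG_d^2/\pi_d$ is linear in $a$ and convex in $\pi$, and $Q$ is compact and convex. Lemma~\ref{lem:geometry} and Sion's minimax theorem give
\[
D^{-1/3}\,T\mathcal{E}_{1/3}^2\le\inf_\pi\max_{a\in Q}\sum_d\frac{a_dG_d^2}{\pi_d}
=\max_{a\in Q}\Big(\sum_d\sqrt{a_d}\,G_d\Big)^2=\max_{v\in K}\langle v,G\rangle^2 .
\]
This use of duality follows \citet{levy}. Theorem~\ref{thm:rate} now gives \eqref{eq:K}.

\paragraph{Upper bound in Theorem~\ref{thm:list}.}
Use the exponents $q$ for which $\theta=2-2q$ belongs to $\{1,1+\frac1m,\dots,2-\frac1m\}$. For any $p$, one of these has $0\le p'-\theta\le1/m$. Then
\[
G_d^{2-\theta}\le G_d^{2-p'}\|G\|_{p'}^{p'-\theta},\qquad\sum_dG_d^\theta\le D^{1-\theta/p'}\|G\|_{p'}^\theta\le D^{1/m}\|G\|_{p'}^\theta .
\]
With \eqref{eq:holder}, these give $\mathcal{E}_q\le D^{1/(2m)}B$ for the minimizing $p$.

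\section{Lower bounds}

\subsection{Hard problems}

We take $x_0=0$ and group the coordinates into disjoint blocks. For a block $I$, write $t_I(x)=\sum_{d\in I}G_dx_d$. Each block has parameters $\mu\in(0,1]$ and $b\ge0$. Independently for each block and step we draw a fair sign $\zeta$, and the block adds to $f(x,\xi)$ the term
\[
|t_I(x)-b|\ \text{ with probability }\mu,\qquad \zeta\,t_I(x)\ \text{ otherwise}.
\]
Its contribution to $f(x)-f(x_*)$ is $\mu|t_I(x)-b|$. We use slope $+1$ at the kink. The gradient on the block is then $g_{k,d}=G_d\chi_k$ for a common sign $\chi_k$, so the magnitudes reveal nothing beyond $G$. Coordinates in no block have gradient $0$, have $x_{*,d}=0$, and are given a bound as small as we wish.

Fix $R\in[1,\sqrt T]$. We use two kinds of block:
\[
\text{\emph{quiet}: }\ \mu=\frac1{4\sqrt T},\ b=0;\qquad\qquad\text{\emph{active}: }\ \mu=\frac R{\sqrt T},\ b>0 .
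\]
An active block consisting of one coordinate has \emph{target} $r=b/G_d$. By the \emph{cost} of a block or a problem we mean $\sqrt T$ times its expected error.

Consider a coordinate-wise method, and a coordinate $d$ that forms a block by itself. Its signs and iterates do not depend on the other coordinates. If it is quiet, they also do not depend on $\eta$ once written in terms of $y$, because $x_{k,d}$ and $y_{k,d}$ have the same sign. We may therefore define
\[
\rho_d(\sigma)=\E|y_{T,d}|\quad\text{when $d$ is quiet and }G_d=\sigma .
\]
The cost of this quiet coordinate is exactly $\eta\sigma\rho_d(\sigma)/4$.

\subsection{Lemmas}

\begin{lem}\label{lem:linear}
Let $Y=\sum_{k<T}a_k\chi_k$, where $a$ is a fixed vector and the $\chi_k$ are the signs of one block under any method. If the block is quiet, then $\frac14\|a\|_2\le\E|Y|\le\frac54\|a\|_2$. If it is active, then $\E Y\le R\|a\|_2$.
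\end{lem}

\begin{proof}
Let $Y'=\sum_ka_k\zeta_k$. With probability $1-\mu$ we have $\chi_k=\zeta_k$. Otherwise $\chi_k$ is determined by the past, and so is independent of $\zeta_k$. Hence $\E|\chi_k-\zeta_k|=\mu$, and $\E|Y-Y'|\le\mu\sqrt T\|a\|_2$. Now $\E Y'=0$, $\E Y'^2=\|a\|_2^2$ and $\E Y'^4\le3\|a\|_2^4$. H\"older's inequality gives $\|a\|_2/\sqrt3\le\E|Y'|\le\|a\|_2$. Both claims follow.
\end{proof}

The next lemma says that a coordinate which moves little under noise also fails to follow a weak signal.

\begin{lem}\label{lem:reach}
Consider a coordinate-wise method. Put $\kappa=1/(8R)$ if it is a scaling method, and $\kappa=\frac12e^{-6R^2}$ in general. If $\eta\rho_d(\sigma)\le\kappa r$, then coordinate $d$, when active with bound $\sigma$ and target $r$, has cost at least $R\sigma r/4$.
\end{lem}

\begin{proof}
We must show that $\E|x_{T,d}-r|\ge r/4$. For a scaling method, $y_{T,d}=\sum_ka_k\chi_k$, with the same vector $a$ whether the coordinate is quiet or active. By Lemma~\ref{lem:linear}, the active coordinate has
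\[
\E x_{T,d}\le\eta R\|a\|_2\le4R\eta\rho_d(\sigma)\le r/2 .
\]

In general, let $P_1$ and $P_0$ be the laws of the sign sequence in the active and quiet cases. Given the past, the next sign has mean $m_1$ or $m_0$ respectively, with $|m_1|=R/\sqrt T$ and $|m_0|=1/(4\sqrt T)$. The KL divergence of one step is at most its chi-squared divergence, which is
\[
\frac{(m_1-m_0)^2}{1-m_0^2}\le\frac{2R^2}T.
\]
By the chain rule, $\mathrm{KL}(P_1\|P_0)\le2R^2$. Let $A$ be the event $|x_{T,d}|\ge r/2$. Markov's inequality gives $P_0(A)\le2\kappa=e^{-6R^2}$. By the data processing inequality,
\[
P_1(A)\log\frac1{P_0(A)}\le\mathrm{KL}(P_1\|P_0)+\log2\le3R^2.
\]
So $P_1(A)\le1/2$, and $|x_{T,d}-r|\ge r/2$ with probability at least $1/2$.
\end{proof}

We now make the two examples of Section~\ref{sec:design} rigorous. Let $\bar\rho(\sigma)$ be the $\lceil D/2\rceil$-th smallest of $\rho_1(\sigma),\dots,\rho_D(\sigma)$.

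\begin{lem}\label{lem:twoscale}
Let $D\ge4$ and $L\ge1$. Suppose that for some $\sigma>0$ a coordinate-wise method satisfies
\[
\text{(i) }\ \sqrt D\,\bar\rho(\sigma/\sqrt D)\ge L\,\bar\rho(\sigma)\qquad\text{or}\qquad\text{(ii) }\ \bar\rho(\sigma)\ge L\,\bar\rho(\sigma/D).
\]
Then $\price\ge\frac1{32}\min\{R,\kappa L\}$. For a scaling method, $\price\ge\frac1{256}\min\{\sqrt L,\sqrt T\}$. Both bounds use only $p\in\{2,\infty\}$.
\end{lem}

\begin{proof}
Choose $j$ with $\rho_j(\sigma)=\bar\rho(\sigma)$. At any scale, at least $D/2-1\ge D/4$ of the other coordinates have $\rho_d\ge\bar\rho$, and at least $D/4$ of them have $\rho_d\le\bar\rho$.

In case (i), make $j$ active with bound $\sigma$ and target $1$. Make all other coordinates quiet with bound $\sigma/\sqrt D$. Then $\|u\|_2\|G\|_2\le2\sigma$. If $\eta\bar\rho(\sigma)\le\kappa$, then coordinate $j$ has cost at least $R\sigma/4$ by Lemma~\ref{lem:reach}. Otherwise the quiet coordinates have total cost at least
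\[
\frac D4\cdot\frac{\eta\sigma\bar\rho(\sigma/\sqrt D)}{4\sqrt D}\ge\frac{\sigma\kappa L}{16}.
\]

In case (ii), make $j$ quiet with bound $\sigma$. Make all other coordinates active with bound $\sigma/D$ and target $1$. Then $\|u\|_\infty\|G\|_1\le2\sigma$. If $\eta\bar\rho(\sigma/D)\le\kappa$, then Lemma~\ref{lem:reach} applies to at least $D/4$ active coordinates, whose total cost is at least $R\sigma/16$. Otherwise coordinate $j$ has cost $\eta\sigma\bar\rho(\sigma)/4\ge\sigma\kappa L/4$.

Neither problem depends on $\eta$, so the first bound follows. For the second, take $R=\min\{\sqrt L,\sqrt T\}$, which gives $\kappa L\ge R/8$.
\end{proof}

\subsection{Optimality of the cube root}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $L=D^{1/3}$. If (i) fails at both $\sigma=1$ and $\sigma=D^{-1/2}$, then
\[
\bar\rho(1/D)<D^{-1/6}\bar\rho(D^{-1/2})<D^{-1/3}\bar\rho(1),
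\]
so (ii) holds at $\sigma=1$. Thus every coordinate-wise method satisfies the hypothesis of Lemma~\ref{lem:twoscale} with $L=D^{1/3}$.
\end{proof}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:unique}]
(a) For a method with exponent $q$, the signs of a quiet coordinate have a law that does not depend on $\sigma$. Hence $\bar\rho(\sigma)=\sigma^{1-2q}\bar\rho(1)$. So (i) holds with $L=D^q$, and (ii) holds with $L=D^{1-2q}$.

(b) Here $\rho_d=\rho$ does not depend on $d$ or $D$. Put $A=(257C)^2$. If $D\ge4$ and $L=AD^{1/3}\le T$, then (i) and (ii) fail at every scale, since otherwise $\price\ge\frac{257}{256}CD^{1/6}$. The failure of (ii) for $D=t$, and of (i) for $D=t^2$, give
\[
\rho(t\sigma)<At^{1/3}\rho(\sigma),\qquad t\rho(\sigma)<At^{2/3}\rho(t\sigma).
\]
So $\rho$ is positive, and $\rho(t\sigma)/\rho(\sigma)$ is within a factor $A$ of $t^{1/3}$. By Lemma~\ref{lem:linear}, $\rho(\sigma)$ lies between $\frac14\sigma\omega(\sigma)$ and $\frac54\sigma\omega(\sigma)$. The result follows.
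\end{proof}

\subsection{Lists of methods}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:list}]
Put $\tau=D^{-1/2}$. For an integer $N\in[\sqrt D,D/4]$, form a problem from the following single-coordinate blocks:
\begin{itemize}
\item one quiet coordinate and one active coordinate with target $1$, both with bound $1$;
\item $N$ quiet coordinates and $N$ active coordinates with target $1/(N\tau)$, all with bound $\tau$.
\end{itemize}
Choose $p'\in[1,2]$ with $N\tau^{p'}=1$. Then $N\tau=N^{1/p}$, so $\|u\|_p=2^{1/p}$. Also $\|G\|_{p'}\le5^{1/p'}$ if the unused coordinates have small enough bounds. Hence $\sqrt TB\le5$.

Let $L\ge1$ and $R=\min\{\sqrt L,\sqrt T\}$. For a given method, put $a=\rho(1)$ and $a'=N\tau\rho(\tau)$. Call the method \emph{balanced} at $N$ if $\max\{a,a'\}<L\min\{a,a'\}$. Suppose it is not balanced. If $\eta\min\{a,a'\}\le\kappa$, then the active coordinates cost at least $R/4$ by Lemma~\ref{lem:reach}. Otherwise the quiet ones cost $\eta(a+a')/4\ge\kappa L/4\ge R/32$. Its error is therefore at least $RB/160$ for every $\eta$.

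Now take $M=\lfloor(\sqrt D/8)^{1/m}\rfloor\ge1$ and $L=\sqrt M$. The numbers $N_j=\lceil\sqrt D\rceil M^j$, for $j=0,\dots,m$, all lie in $[\sqrt D,D/4]$. Each method is balanced for at most one $j$, so for some $j$ none of the $m$ methods is balanced. Finally $M\ge D^{1/(2m)}/16$, which gives $\sqrt L\ge D^{1/(8m)}/2$.
\end{proof}

\section{Beyond coordinate-wise scaling}

This section proves Theorem~\ref{thm:beyond}. Staying at $x_0$ belongs to both classes, which accounts for the $\sqrt T$ in the upper bounds. Both methods below return the average of their $T$ query points. By convexity, their error is at most $\frac1T\E\sum_{k<T}\langle g_k,x_k-x_*\rangle$.

\subsection{Coordinate-wise methods}

\paragraph{Lower bound.}
The proof of Theorem~\ref{thm:main} shows that Lemma~\ref{lem:twoscale} applies with $L=D^{1/3}$. Take $R^2=\min\{T,\max\{1,\frac1{36}\log D\}\}$. The general value of $\kappa$ satisfies $\kappa L\ge\frac12e^{-6}D^{1/6}\ge\frac12e^{-6}R$. So $\price\ge e^{-6}R/64$.

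\paragraph{Upper bound.}
Let $\beta=\sqrt{(2+\log D)/T}$. If $\beta>1/2$, staying at $x_0$ suffices. Otherwise, in each coordinate put $h_k=g_k/G_d$ and use
\[
y_k=\frac{W_k^+-W_k^-}{G_d},\qquad W_k^\pm=\prod_{i<k}(1\mp\beta h_i)\qquad(k<T).
\]
Let $\tau=\beta|\sum_{k<T}h_k|-\beta^2T$. Telescoping, and using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, gives
\[
\beta\sum_{k<T}g_ky_k=2-W_T^+-W_T^-\le2-e^\tau .
\]
Put $v_d=|u_d|G_d$ and $V=\sum_dv_d\le\sqrt TB$, and choose $\eta=V/D\ge v_d/D$. Then $v_d\tau-\eta e^\tau\le v_d(\tau-e^\tau/D)\le v_d\log D$, and so
\[
\sum_{k<T}g_k(\eta y_k-u_d)\le\frac{2\eta+v_d\log D}{\beta}+v_d\beta T .
\]
Summing over $d$ and dividing by $T$ bounds the error by $2\sqrt{2+\log D}\,B$.

\subsection{Scaling methods}

\paragraph{Upper bound.}
We show that $O(\sqrt{\log D})$ of the vectors $\pi^\theta$ suffice to dominate all the others. Bounding the size of a parametric family through its Fisher information is standard in universal coding \citep{rissanen}. Here the total Fisher information is controlled by an entropy.

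Let $\psi(\theta)=\log\sum_dG_d^\theta$, which is convex. The entropy of $\pi^\theta$ is $H=\psi-\theta\psi'\in[0,\log D]$, and $H'=-\theta\psi''$. Hence
\[
\psi'(2)-\psi'(1)\le\int_1^2\theta\psi''(\theta)\,d\theta=H(1)-H(2)\le\log D.
\]
Put $s=\sqrt{\log D}$ and $N=\lceil s\rceil$. The increasing function $s\theta+\psi'(\theta)/s$ grows by at most $2s$ on $[1,2]$. Choose $1=\theta_0<\dots<\theta_N=2$ so that it grows by at most $2$ on each subinterval. By the AM--GM inequality,
\[
(\theta_j-\theta_{j-1})\big(\psi'(\theta_j)-\psi'(\theta_{j-1})\big)\le1 .
\]
For $\theta=(1-t)\theta_{j-1}+t\theta_j$ with $t\in[0,1]$, the tangent lines at the two endpoints give
\[
(1-t)\psi(\theta_{j-1})+t\psi(\theta_j)-\psi(\theta)\le t(1-t)\le\tfrac14 .
\]
Let $\bar\pi$ be the average of $\pi^{\theta_0},\dots,\pi^{\theta_N}$. Then, entry by entry,
\[
\pi^\theta\le e^{1/4}\big(\pi^{\theta_{j-1}}\big)^{1-t}\circ\big(\pi^{\theta_j}\big)^t\le2(N+1)\,\bar\pi .
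\]
Run SGD with step size $\eta\bar\pi_d/G_d^2$ in coordinate $d$. Expanding the squared distance to $x_*$, with weights $G_d^2/\bar\pi_d$, bounds the error by
\[
\frac1{2\eta T}\sum_du_d^2\frac{G_d^2}{\bar\pi_d}+\frac\eta2\le\frac{(N+1)B^2}{\eta}+\frac\eta2,
\]
where we used \eqref{eq:holder}. Tuning $\eta$ gives $\price\le\sqrt{2(N+1)}=O((\log D)^{1/4})$.

\paragraph{Lower bound.}
Now let $N=\lfloor\sqrt{(\log_2D-1)/3}\rfloor\ge2$. For $j=1,\dots,N$, form a block $I_j$ of $n_j=2^{4Nj-j^2}$ coordinates, each with bound $\sigma_j=2^{-2Nj}$. The $n_j$ are distinct powers of two, and the largest is $2^{3N^2}$, so the blocks fit in $D$ coordinates.

In problem $i$, block $I_i$ is active with $b=1$, and the other blocks are quiet. We take $x_*$ equal to $1/(n_i\sigma_i)$ on $I_i$ and $0$ elsewhere. For $p'=2-i/N$,
\[
n_j\sigma_j^{p'}=2^{\,i^2-(j-i)^2}.
\]
Since $\sum_{k\in\mathbb{Z}}2^{-k^2}<3$, we can fix the bounds of the unused coordinates so that $\|G\|_{p'}^{p'}\le3n_i\sigma_i^{p'}$ for every $i$. Then problem $i$ has $\sqrt TB\le\|u\|_p\|G\|_{p'}\le3$.

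The vector $G$ and all gradient magnitudes are the same in these $N$ problems. So a scaling method has
\[
t_{I_j}(y_T)=\sum_{k<T}a_k^j\chi_k^j,\qquad a_k^j=\sum_{d\in I_j}w_{k,d}G_d^2,
\]
where the $\chi_k^j$ are the signs of block $j$, and the vectors $a^j$ depend on neither $i$ nor $\eta$. Choose the problem $i$ that minimizes $\|a^i\|_2$, and take $R=\min\{\sqrt{N-1},\sqrt T\}$.

If $\eta\|a^i\|_2\le1/(2R)$, then Lemma~\ref{lem:linear} gives $\E\,t_{I_i}(x_T)\le1/2$, so the active block costs at least $R/2$. Otherwise the same lemma shows that the quiet blocks cost at least
\[
(N-1)\,\frac{\eta\|a^i\|_2}{16}\ge\frac{N-1}{32R}\ge\frac R{32}.
\]
Hence $\price\ge R/96$. Since $N-1$ has order $\sqrt{\log D}$, this completes the proof. \qed

\end{document}
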